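# Decision-Theoretic Troubleshooting with Questions: The Factor Four and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooting strategy mixes repair actions with diagnostic questions. Without questions, the best polynomial-time approximation ratio is 4, unless P=NP. We study what questions do to this ratio.

First, in every Bayesian network, with arbitrary costs and noisy, dependent steps, choosing all actions by the greedy probability-over-cost rule loses at most a factor of 4, provided that the questions are placed optimally. Given an inference oracle, we obtain for each fixed $\epsilon>0$ a randomized $(4+\epsilon)$-approximation. Its running time is polynomial in the input size and in the number of knowledge states generated by the questions.

Second, for unrestricted questions no constant ratio is achievable in polynomial time unless P=NP. This holds for a single uniformly distributed fault, unit costs and noiseless binary questions. It also holds for the Uniform Decision Tree problem.

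Third, for $n$ explicitly listed faults, $m$ steps and noiseless questions, ratio $4\lceil 1/\alpha\rceil$ is achievable in time $m^{O(n^\alpha)}$ times a polynomial. In this model every constant ratio is therefore NP-hard, while under the Exponential Time Hypothesis no ratio tending to infinity is.

## 1 Introduction

A troubleshooter facing a broken device can either try a repair or ask a question about the device's state. A Bayesian network predicts the result of each step, and the aim is to restore the device at the least expected cost (Breese and Heckerman, 1996; Jensen et al., 2001).

The case without questions is well understood. The greedy rule, which tries the action with the highest current ratio of success probability to cost, is a 4-approximation (Feige et al., 2004; Kaplan et al., 2005). Lín (2012) showed that a better ratio would imply P=NP, and left open the hardness of approximation of troubleshooting with questions.

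The analyses of the greedy rule rely on diminishing returns, as does their adaptive extension by Golovin and Krause (2011). Questions violate this property. A question never repairs anything, yet it may make later actions far more valuable. Exact search handles questions, but takes time exponential in the number of actions as well (Vomlelová and Vomlel, 2003).

Section 2 fixes the models. Section 3 gives the algorithms and Section 4 the lower bounds.

**Our Contribution.** We prove three results.

1. *Questions that generate few knowledge states leave the threshold at 4.* In any Bayesian network, some strategy with only greedy actions is within a factor of 4 of the optimum (Theorem 1). Given an inference oracle, a randomized algorithm achieves $4+\epsilon$ in polynomial time whenever the number of knowledge states is polynomial (Theorem 2). Examples are logarithmically many noisy binary questions, and the tests used in half-splitting a chain of components.

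2. *In general, questions rule out every constant ratio*, unless P=NP (Theorem 5). One perfect action per fault, a uniform prior, unit costs and noiseless binary questions suffice. The proof also applies to Uniform Decision Tree. For that problem the strongest earlier bound known to us is $4-\epsilon$ (Chakaravarthy et al., 2011), and the existence of a constant-factor algorithm has been a standing question (Li et al., 2020; Chawla et al., 2023).

3. *NP-hardness ends at the constants.* For noiseless questions and explicitly listed faults, every ratio tending to infinity is achievable in subexponential time, with arbitrary costs, priors and imperfect actions (Theorem 3 and Corollary 1).

**Earlier Work.** Logarithmic ratios are known for decision trees and related adaptive covering problems with explicit scenarios (Gupta et al., 2017; Navidi et al., 2020). Li et al. (2020) gave a $9.01/\alpha$-approximation in time $2^{\tilde O(n^\alpha)}$ for Uniform Decision Tree with unit costs. They deduced that superconstant ratios are not NP-hard there under the Exponential Time Hypothesis. Theorem 3 and Corollary 1 follow their plan of combining a greedy rule with bounded search, but need a different analysis for general costs and priors.

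An extended version of Lín's paper (Lín, 2013, Theorem 5) states an $\Omega(\log n)$ lower bound for noiseless questions under P≠NP. Its proof divides the ratio by $1+c_A$, where the action cost $c_A$ is at least $n$, so it does not establish that bound. Corollary 1 shows that no polynomial reduction can do so unless the Exponential Time Hypothesis fails.

Three of our techniques have known sources:

- The potential in Lemma 1 was suggested by the kernel $2/t$ of Bansal et al. (2021).
- The randomly shifted phases in Theorem 2 follow Sitters (2014).
- Turning partial covers into a full cover, as in Lemma 3, is a standard device (Feige, 1998).

## 2 Troubleshooting Models and Strategies

Actions and questions are together called *steps*. Each step $X$ is a variable of the Bayesian network and has a fixed positive rational cost $c(X)$. Performing $X$ reveals its value, which stays the same throughout the session. An action has value 1 if it fixes the device and 0 otherwise. A question has at most $d$ possible answers.

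We assume that with probability one some action has value 1. The option of giving up for a penalty is covered by this assumption, since it is an action that always succeeds.

An *outcome* $\omega$ is a joint value of all variables that has positive probability. *Evidence* $\mathbf e$ is an assignment of values to some of the steps that has positive probability.

A *strategy* $\mathbf s$ is a finite tree whose internal nodes carry steps and whose edges carry values. Branches of probability zero are omitted, and each path ends at its first successful action. We write $t_{\mathbf s}(\omega)$ for the cost of the path followed on $\omega$. The *expected cost of repair* is
$$ECR(\mathbf s)=\mathrm E[t_{\mathbf s}].$$

**Definition 1** (Troubleshooting with Questions (*TQ*)).
Input: An arbitrary Bayesian network with $m$ steps, and their costs.
Objective: Find a strategy minimizing the *ECR*.

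Algorithms for *TQ* may call an *inference oracle*, which returns the probability of a given assignment to steps. Since a strategy can be exponentially large, an algorithm may work *on-line*, choosing each step after it has seen the previous results. Its running time is then the time spent on one session.

**Knowledge States.** A *knowledge state* is an event of positive probability of the form $\{Q_1=y_1,\dots,Q_k=y_k\}$, where $k\ge0$ and the $Q_i$ are questions. Conjunctions that define the same event count once. We denote the number of knowledge states by $N$. A state can be represented by the set of all answers it implies, which the oracle lets us compute.

**Example 1.** With $k$ questions in total, $N\le(d+1)^k$, however noisy and dependent they are.

Next, consider a chain of $n$ components with a single fault, where question $i$ tells whether the fault is among the first $i$ components. The knowledge states are intervals, so $N\le n(n+1)/2$.

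In both cases the actions may be numerous, imperfect and dependent.

**Definition 2** (Troubleshooting with Noiseless Questions (*TNQ*)).
Input: A fault variable $F$ with $n\ge2$ values and a distribution $\mathcal P(F)$; questions given as functions of $F$; actions that are conditionally independent given $F$, with a table of success probabilities; the costs of all $m$ steps.
Objective: Find a strategy minimizing the *ECR*.

Inference in *TNQ* takes polynomial time, so no oracle is needed.

## 3 Approximation Algorithms

### 3.1 Strategies in Greedy Form

All three algorithms rest on one lemma. We state it for a stopping condition that is more general than repair.

**Definition 3.** A *goal* $\mathcal G$ is a family of evidence sets that is closed under adding observations and contains all evidence with a successful action. The *repair goal* contains nothing else. Let $\mathbf e\notin\mathcal G$.

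- The *efficiency* $\mathit{ef}(X)$ of a step $X$ is the probability, given $\mathbf e$, that performing $X$ reaches $\mathcal G$, divided by $c(X)$. The *greedy step* is the step of highest efficiency, with ties broken in a fixed order.
- A value $x$ of $X$ is *open* if $\mathcal P(X=x\mid\mathbf e)>0$ and $\mathbf e\cup\{X=x\}\notin\mathcal G$. A step is *branching* if it has at least two open values.

A procedure is in *greedy form* if every step it performs is either the greedy step or a branching step. A *run* is a block of consecutive greedy steps.

Actions are never branching, and neither are steps already performed. Some untried action always has positive efficiency, so the greedy step is always a new step. For the repair goal, it is the action chosen by the usual probability-over-cost rule.

**Lemma 1.** *Fix a goal $\mathcal G$, initial evidence $\mathbf e_0$, a strategy $\mathbf s$ and a number $\Delta\ge0$. There is a deterministic procedure in greedy form that leads from $\mathbf e_0$ to $\mathcal G$ at expected cost at most*
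$$4\,\mathrm E[t_{\mathbf s}\mid\mathbf e_0]+2\Delta .$$
*In each session its non-greedy steps lie on one path of $\mathbf s$. If $\Delta>0$ and no path of $\mathbf s$ costs more than $M$, then its greedy steps form at most $2+2M/\Delta$ runs.*

*Proof.* We describe a randomized procedure that imitates $\mathbf s$ but postpones all its non-branching steps. The procedure keeps:

- the current evidence $\mathbf e$;
- a pointer into $\mathbf s$, initially at the root;
- a list of postponed steps with total cost $a$, initially empty;
- a credit $b$, initially 0.

It stops as soon as $\mathbf e\in\mathcal G$. Until then it repeats the following, where $X$ denotes the step at the pointer.

1. If $b<2c(X)$, raise the credit to $2c(X)+\Delta$ by repeating this move. Let $Y$ be the greedy step and put $\delta=\min\{c(Y),\,2c(X)+\Delta-b\}$. Add $\delta$ to $b$, and perform $Y$ with probability $\delta/c(Y)$.
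2. Subtract $2c(X)$ from $b$. If $X$ is now branching, perform it and move the pointer along its value. Otherwise append $X$ to the list without performing it. In that case *presume* that $X$ takes its open value, and move the pointer along that value.
3. If $X$ had no open value, or if the pointer cannot be moved to a node carrying a step, perform greedy steps until $\mathcal G$ is reached.

We always have $b\ge0$. Initially, and after each execution of item 2, we also have $b\le\Delta$.

*Overdue outcomes.* Call an outcome consistent with $\mathbf e$ *overdue* if some listed step has a value other than the presumed one. If a listed step had no open value, every outcome is overdue.

On an overdue outcome, performing that listed step would reach $\mathcal G$. This was true when the step was listed, and $\mathcal G$ is closed under adding observations. Let $\phi$ be the probability, given $\mathbf e$, that the outcome is overdue. For the greedy step $Y$, a union bound gives
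$$\phi\le\sum_{X'\text{ listed}}\mathit{ef}(X')\,c(X')\le a\cdot\mathit{ef}(Y).\tag{1}$$

If $\omega$ is not overdue, the pointer has followed the path of $\omega$ in $\mathbf s$. No action on this path has succeeded so far, because success is never an open value. Hence the path continues. Let $r(\omega)$ be its cost from the pointer onward. In particular, item 3 is invoked only when $\phi=1$.

*The potential.* While the procedure is running, put
$$\Phi(\omega)=\begin{cases}2a+b&\text{if }\omega\text{ is overdue},\\[2pt] 2a-b+4r(\omega)+2\Delta&\text{otherwise.}\end{cases}$$
After it has stopped, put $\Phi=0$. We show that in every move the expected payment is at most the expected decrease of $\Phi$. Expectations are conditional on the history, under which $\omega$ has distribution $\mathcal P(\cdot\mid\mathbf e)$.

Consider a move of item 1. Its expected payment is $\delta$. Raising $b$ by $\delta$ changes $\mathrm E\Phi$ by
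$$\delta\phi-\delta(1-\phi)=\delta(2\phi-1).$$
After the raise, every outcome has $\Phi\ge2a+b\ge 2a$. For an outcome that is not overdue, this holds because $b\le2c(X)+\Delta\le2r(\omega)+\Delta$. The move then stops the procedure with probability $\delta\cdot\mathit{ef}(Y)$. By (1), this lowers $\mathrm E\Phi$ by at least $2a\delta\cdot\mathit{ef}(Y)\ge2\delta\phi$. The payment plus the change of $\mathrm E\Phi$ is thus at most
$$\delta+\delta(2\phi-1)-2\delta\phi=0 .$$

Consider item 2, and write $c=c(X)$.

- If $X$ is performed, we pay $c$. The credit falls by $2c$ and $r$ falls by $c$, so both expressions for $\Phi$ fall by $2c$.
- If $X$ is postponed, we pay nothing. Now $a$ also rises by $c$, so both expressions are unchanged. An outcome that becomes overdue passes from the second expression to the first. This does not increase $\Phi$, since $b\le\Delta$.

In item 3 we have $\phi=1$. By (1), a greedy step $Y$ stops the procedure with probability at least $c(Y)/a$. It therefore lowers $\mathrm E\Phi$ by at least $2c(Y)$.

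Initially $\Phi=4t_{\mathbf s}+2\Delta$, and at the end $\Phi=0$. This proves the bound on the cost.

*The form of the procedure.* Non-greedy steps are performed only in item 2. They are branching and lie on the path of the pointer.

Whenever item 1 raises the credit, the following item 2 leaves $b=\Delta$. The next raise occurs only when the steps met since then, including the current one, demand more than $\Delta$. The total demand is at most $2M$, so there are at most $1+2M/\Delta$ raises. Item 3 adds one further run.

These properties hold for every result of the coin tosses. Fixing the coins in the best way gives a deterministic procedure. □

**Theorem 1.** *Consider an instance of TQ. Let $opt_k$ be the least ECR of a strategy that asks at most $k$ questions in every session. Some strategy that asks at most $k$ questions, and chooses all its actions by the greedy rule, has $ECR\le4\,opt_k$. Given an inference oracle, such a strategy can be found in time $(md)^{O(k)}$ times a polynomial.*

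*Proof.* Apply Lemma 1 with the repair goal, $\Delta=0$ and a strategy attaining $opt_k$.

Evidence reachable in greedy form is specified by at most $k$ questions, their answers, and the lengths of the runs around them. Backward induction over these evidence sets finds the best strategy in greedy form with at most $k$ questions. □

For $k=m$ the theorem compares with the unrestricted optimum. So the greedy rule for actions is adequate in every model, and the remaining difficulty lies in choosing and placing the questions.

### 3.2 Few Knowledge States

Theorem 1 does not give a polynomial algorithm for the models of Example 1. The greedy rule depends on which actions have already failed, and exponentially many histories can lead to the same knowledge state. We avoid this by planning only a bounded number of runs at a time.

**Theorem 2.** *For every $\epsilon>0$ there is a randomized on-line $(4+\epsilon)$-approximation algorithm for TQ with an inference oracle. Its running time is $(Nm)^{2^{O(1/\epsilon)}}$ times a polynomial in the input size.*

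*Proof.* Put $q=\lceil129/\epsilon\rceil$ and $L=2+2^{q+4}$. Let $c_{\min}$ be the least cost of a step, and let $\Gamma$ be the total cost of the actions. Draw $\theta$ uniformly from $\{0,\dots,q-1\}$ and define
$$\lambda_j=c_{\min}\,2^{\theta+q(j-2)},\qquad j\ge0.$$
Let $p\ge1$ be the first index with $\lambda_p\ge2\Gamma$.

*The algorithm.* There are phases $j=1,\dots,p$. In phase $j$ we add an artificial action $Z$ that costs $\lambda_j$ and always succeeds. Starting from the current evidence, we compute the cheapest procedure in greedy form that reaches the repair goal with at most $L$ runs. We execute this procedure. If it calls for $Z$, we pay nothing and begin the next phase. If the device is still broken after phase $p$, we try the remaining actions in any order.

*Running time.* A position within a phase consists of a knowledge state, a set of failed actions, and the number of runs used. A run is determined by its length, the knowledge state at its start, and the actions that failed earlier. Hence at most $(N(m+2))^L$ sets of failed actions occur in one phase.

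From a position we either make a run of some length or ask a branching question. The latter strictly shrinks the knowledge state, so the positions form an acyclic graph. Backward induction therefore solves a phase within the stated time. The number $p$ of phases is polynomial in the input size.

*Cost of a phase.* Let $\mathbf s^*$ be an optimal strategy and put $\tau=t_{\mathbf s^*}$. Let $\mathbf s_j$ follow $\mathbf s^*$, but perform $Z$ in place of any step that would bring its total cost above $\lambda_j$. No path of $\mathbf s_j$ costs more than $2\lambda_j$, and
$$4t_{\mathbf s_j}\le\psi_j:=\begin{cases}4\tau&\text{if }\tau\le\lambda_j,\\ 8\lambda_j&\text{otherwise.}\end{cases}$$

Apply Lemma 1 to $\mathbf s_j$ and the evidence at the start of the phase, with $\Delta=\lambda_j/2^{q+2}=\lambda_{j-1}/4$. The resulting procedure has at most $L$ runs, so ours is at least as cheap.

Let $C_j$ be the cost actually paid in phase $j$. Let $I_j$ indicate that phase $j$ is entered, and let $I_{p+1}$ indicate that all phases fail. For fixed $\theta$ we obtain
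$$\mathrm E[C_j+\lambda_jI_{j+1}]\le\mathrm E\big[I_j(\psi_j+\lambda_{j-1}/2)\big].\tag{2}$$

*Total cost.* The final pass costs at most $\Gamma I_{p+1}\le\lambda_pI_{p+1}/2$. Adding this to the sum of the inequalities (2), we find that the expected total cost is at most
$$\frac{\lambda_0}2+\mathrm E\sum_{j=1}^p\Big(I_j\psi_j-I_{j+1}\frac{\lambda_j}2\Big).\tag{3}$$

Fix a session and consider the terms of the sum.

- A term with $\lambda_j<8\tau$ is at most $\psi_j\le8\lambda_j$.
- If $\lambda_j\ge8\tau$, then $\psi_j=4\tau\le\lambda_j/2$. Such a term is positive only if $I_j=1$ and $I_{j+1}=0$. This happens for at most one $j$, and the term then equals $4\tau$.

The sum is therefore at most
$$4\tau+8\sum_{j:\,\lambda_j<8\tau}\lambda_j .$$

Each number $c_{\min}2^i$ occurs among the $\lambda_j$ for at most one value of $\theta$. So the mean of the last sum over $\theta$ is at most $16\tau/q$. Also $\lambda_0/2\le2^{-q}c_{\min}\le\tau/q$. The mean of (3) is thus at most $(4+129/q)\,\mathrm E\tau\le(4+\epsilon)\,ECR(\mathbf s^*)$. □

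*Remark.* The constant 4 in Theorems 1 and 2 is optimal. Already for $k=0$ and $N=1$, with easy inference, a polynomial $(4-\epsilon)$-approximation would imply P=NP (Feige et al., 2004; Lín, 2012, Theorem 2). For randomized algorithms the consequence is NP ⊆ BPP.

### 3.3 Arbitrary Noiseless Questions

We now drop the restriction on $N$. A question that can only split off small groups of faults will play the role of an action.

**Theorem 3.** *For every integer $K\ge2$, TNQ has a deterministic $4\lceil\log_Kn\rceil$-approximation algorithm running in time $m^{O(K)}$ times a polynomial. In particular, for $0<\alpha\le1$, ratio $4\lceil1/\alpha\rceil$ is achievable in time $m^{O(n^\alpha)}$ times a polynomial.*

*Proof.* Put $h=\lceil\log_Kn\rceil$. Call a fault a *suspect* if it agrees with all answers received so far.

The algorithm has $h$ phases. For $j<h$, the goal of phase $j$ is that the device is fixed or at most $n/K^j$ suspects remain. The goal of phase $h$ is repair. In each phase we compute and execute the cheapest procedure in greedy form that reaches the goal.

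Let $\mathbf s^*$ be an optimal strategy. By Lemma 1 with $\Delta=0$, a phase that starts with evidence $\mathbf e$ has expected cost at most $4\,\mathrm E[t_{\mathbf s^*}\mid\mathbf e]$. The evidence sets with which a given phase can start are mutually exclusive. So each phase contributes at most $4\,ECR(\mathbf s^*)$ to the total.

It remains to bound the running time. We claim that a session meets fewer than $K$ branching steps in each phase.

- Phase $j<h$ starts with at most $n/K^{j-1}$ suspects. A branching question has two answers that each leave more than $n/K^j$ suspects. Whatever the answer, it therefore eliminates more than $n/K^j$ of them.
- Phase $h$ starts with at most $K$ suspects. Each branching question eliminates at least one, and the true fault always remains.

Before the device is fixed, all actions have value 0 and all answers are determined by the fault. Evidence reachable within a phase is therefore specified by the fault, the number of steps made, and the names and positions of fewer than $K$ non-greedy steps. There are $n\,m^{O(K)}$ possibilities, and backward induction finds the cheapest procedure.

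Different starting points of a phase have disjoint sets of suspects, so there are at most $n$ of them. The whole strategy can thus be written out within the stated time. □

We use the Exponential Time Hypothesis (ETH) only through one consequence: *3SAT* formulas of length $v$ cannot be decided in time $2^{O(v^{0.9})}$ (Impagliazzo et al., 2001).

**Corollary 1.** *Let $\rho(n)\ge4$ be a polynomial-time computable function tending to infinity. Under ETH, there is no polynomial-time reduction, even with many queries, from 3SAT to the task of approximating TNQ within $\rho(n)$.*

*Proof.* Take $h=\lfloor\rho(n)/4\rfloor$ and $K=\lceil n^{1/h}\rceil=n^{o(1)}$. Theorem 3 then achieves ratio $\rho(n)$. On a formula of length $v$, the reduction makes polynomially many queries, each with $n,m\le v^{O(1)}$. We could answer all of them in time $2^{v^{o(1)}}$. □

## 4 Hardness of Approximation

We call an instance of *TNQ* *plain* if:

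- the fault is uniformly distributed;
- all costs equal one;
- all questions are binary;
- each fault has its own action, which fixes that fault with certainty and fixes no other.

In *Uniform Decision Tree* (*UDT*) the actions are omitted, and the task is to identify the fault with the least expected number of questions.

We reduce from *Set Cover*. Its input is a set $U$ and a collection $\mathcal C$ of subsets whose union is $U$. Its objective is to cover $U$ with as few of these subsets as possible.

**Theorem 4** (Dinur and Steurer (2014); Moshkovitz (2015)). *There is a polynomial-time reduction from 3SAT to Set Cover such that any cover whose size is within a factor $\frac12\ln|U|$ of the optimum decides the formula.*

A single element hidden in $U$ yields only Min-sum Set Cover, and hence the factor 4. We hide $h$ independent elements instead. A good cover finds all of them in one pass. Conversely, a strategy that usually finds all of them must cover nearly all of $U$. The next lemma proves this for adaptive strategies.

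**Lemma 2.** *Let $h\ge2$, and let $w_1,\dots,w_h$ be independent and uniform in a finite set $W$. A procedure adaptively names a bounded number of subsets of $W$. After naming a subset, it learns which $w_i$ lie in it and what their values are. Suppose that the named subsets always leave at least $|W|/h$ points uncovered. Then they cover all of $w_1,\dots,w_h$ with probability less than $1/2$.*

*Proof.* Put $\beta=|W|/h$. Let $R_t$ be the set left uncovered after $t$ rounds, and let $z_t$ be the number of indices $i$ with $w_i\in R_t$. Given the history, these $w_i$ are independent and uniform in $R_t$. Define
$$M_t=(1-\beta/|R_t|)^{z_t},$$
with $0^0=1$.

The history determines $R_{t+1}$. Given the history, $z_{t+1}$ is binomial with parameters $z_t$ and $\pi=|R_{t+1}|/|R_t|$. The conditional mean of $M_{t+1}$ is therefore
$$\big(1-\pi+\pi(1-\beta/|R_{t+1}|)\big)^{z_t}=M_t .$$
So $M_t$ is a nonnegative martingale, and it equals 1 once all the points are covered. The probability of that event is at most $M_0=(1-1/h)^h<1/2$. □

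**Lemma 3.** *Let $(U,\mathcal C)$ be a Set Cover instance whose size $u=|U|$ exceeds a suitable absolute constant. Let $3\le h\le u^{1/4}$ and $\rho=\frac1{24}\ln(h/2)$. Then $O(\log u)$ calls to a $\rho$-approximation algorithm for plain TNQ yield a cover within a factor $\frac12\ln u$ of the optimum. Each call has at most $u^{5h}$ faults, and the remaining work is polynomial in $u^h$ and $|\mathcal C|$. The same holds for UDT.*

*Proof.* Let $T\le u$ be the size of an optimal cover. Take $u$ disjoint copies of the instance. Together they have $u^2$ elements and a cover of size $uT$. We cover them in rounds. Let $V$ be the set of elements still uncovered at the start of a round.

*The troubleshooting instance.* Put $W=V\times\{1,\dots,u^3\}$, so that $u^3\le|W|\le u^5$. Give the points of $W$ distinct binary names of length $\lceil\log_2|W|\rceil$. For a set $S$ of the copied instance, write $\bar S=(S\cap V)\times\{1,\dots,u^3\}$.

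The faults are the tuples $(w_1,\dots,w_h)\in W^h$, uniformly distributed, each with its own action. Every set $S$ contributes two kinds of questions:

- for each $J\subseteq\{1,\dots,h\}$: "Is $w_i\in\bar S$ for some $i\in J$?"
- for each $i$ and $k$: "Is $w_i\in\bar S$, with the $k$-th bit of its name equal to 1?"

*A cheap strategy.* Go through the sets $S$ of a cover of size $uT$. For each of them, ask the first kind of question, with $J$ the set of indices whose $w_i$ is still unknown. After a positive answer, ask the same question for each single $i\in J$, and read the names of the points found.

There are at most $h$ positive answers to the questions about $J$, and each name is read once. When all the $w_i$ are known, perform the right action. The cost is at most
$$uT+h^2+h\lceil\log_2|W|\rceil+1\le2uT .$$

Hence the approximation algorithm returns a strategy $\mathbf s$ with $ECR(\mathbf s)\le2\rho uT$. By Markov's inequality, $\mathbf s$ finishes within $\ell=\lfloor4\rho uT\rfloor$ steps with probability at least $1/2$.

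*A partial cover.* We claim that in some session, the sets $S$ used by the questions among the first $\ell$ steps cover all but at most $2|V|/h$ elements of $V$.

Suppose not. We turn the first $\ell$ steps of $\mathbf s$ into a procedure as in Lemma 2. For a question contributed by $S$, name the subset $\bar S$. For the action of the fault $(g_1,\dots,g_h)$, name the subset $\{g_1,\dots,g_h\}$. In both cases the information received determines the value of the step. Moreover, a successful action means that all the $w_i$ are covered.

The actions cover at most $h\ell$ points of $W$. Since $4\rho\le h$ and $T\le u$, we have $h^2\ell\le h^3u^2\le|W|$. So the number of uncovered points is always at least
$$2|W|/h-h\ell\ge|W|/h .$$
By Lemma 2, $\mathbf s$ finishes within $\ell$ steps with probability less than $1/2$. This contradiction proves the claim.

For *UDT* the argument is the same. An uncovered $w_i$ has at least $|W|/h\ge2$ possible values, so identifying the fault also requires covering all the $w_i$.

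*The full cover.* Run $\mathbf s$ on every fault. Among all initial parts of sessions whose sets leave at most $2|V|/h$ elements uncovered, choose a shortest one. It supplies at most $\ell$ sets, and finding it does not require knowing $T$.

After at most
$$\left\lfloor\frac{2\ln u}{\ln(h/2)}\right\rfloor+1\le\frac{3\ln u}{\ln(h/2)}$$
rounds, nothing remains uncovered. The total number of sets used is at most
$$\frac{12\rho\,uT\ln u}{\ln(h/2)}=\frac12\,uT\ln u .$$
One of the $u$ copies is therefore covered by at most $\frac12T\ln u$ sets. □

**Theorem 5.** *The following statements hold both for plain TNQ and for UDT, with $n$ the number of faults.*

*(a) No polynomial-time algorithm achieves a constant ratio, unless P=NP.*

*(b) No quasi-polynomial-time algorithm achieves ratio $\frac1{50}\ln\ln n$ for all large $n$, unless NP has quasi-polynomial-time algorithms.*

*(c) Under ETH, for every sufficiently small $\alpha>0$, no algorithm running in time $m^{O(n^\alpha)}$ times a polynomial achieves ratio $\frac1{25}\ln(1/\alpha)$.*

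*Proof.* We combine Lemma 3 with Theorem 4. Set Cover instances with $u$ bounded by a constant are solved directly.

(a) Choose a constant $h$ for which $\frac1{24}\ln(h/2)$ exceeds the given ratio. The reduction is then polynomial.

(b) Choose $h=\lceil\ln u\rceil$. The instances have quasi-polynomial size, and $\ln\ln n\le2\ln h+\ln5$. Hence $\frac1{50}\ln\ln n\le\frac1{24}\ln(h/2)$ for large $u$.

(c) Let $\kappa$ be a constant such that Theorem 4 maps formulas of length $v$ to instances with $u\le v^\kappa$. Choose $h=\lfloor1/(10\kappa\alpha)\rfloor$. Then $n^\alpha\le v^{1/2}$, so all calls together take time $2^{O(\sqrt v\log v)}$. For small $\alpha$ we also have $\frac1{25}\ln(1/\alpha)\le\frac1{24}\ln(h/2)$. □

*Remark.* Plain instances are also instances of Min-sum Set Cover with Feedback (Chawla et al., 2023). That problem therefore has no polynomial constant-factor algorithm either, unless P=NP.

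## 5 Summary and Future Work

Repair actions can be left to the greedy rule in every troubleshooting model, at a loss of at most a factor of 4. If inference is feasible and the questions generate polynomially many knowledge states, the approximation threshold of the whole problem remains 4. For unrestricted noiseless questions, every constant ratio is NP-hard, and under ETH no ratio tending to infinity is. This answers the question of Lín (2012) for that model.

We have not determined the exact trade-off between running time and ratio. For *TNQ* in time $m^{O(n^\alpha)}$, the best ratio lies between $\frac1{25}\ln(1/\alpha)$, for small $\alpha$ and under ETH, and $4\lceil1/\alpha\rceil$. Also, the exponent in Theorem 2 is too large for practical use. It would be valuable to attain $4+\epsilon$ in time whose exponent does not depend on $\epsilon$.
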